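# Metric Regularity under Openness and $\omega(\cdot)$-Normal Regularity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** Nacry, Nguyen and Venel proved that a multimapping between Banach spaces with closed, Clarke normally $\omega(\cdot)$-regular graph is metrically subregular under a quantitative openness condition. We show that the same condition, required at a single point, yields metric regularity, with an improved constant and on an explicit neighborhood. If $\omega\not\equiv0$ and $\omega(t)/t^2$ is nonincreasing, this constant is the best possible, for regularity and for subregularity. If $\limsup_{t\downarrow0}\omega(t)/t<1$, the solutions realizing the estimate can be chosen continuously with respect to the data. This may fail when the upper limit equals $1$.

**Keywords** Normal regularity · Prox-regularity · Subsmoothness · Metric regularity · Continuous selection

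**Mathematics Subject Classification** 49J52 · 49J53 · 54C65

## 1 Introduction

Consider Banach spaces $X,Y$, a multimapping $M:X\rightrightarrows Y$ with closed graph and a point $(\bar x,\bar y)\in\operatorname{gph}M$. If the graph is convex, the theorem of S.M. Robinson [20] and C. Ursescu [21] turns one inclusion
$$B(\bar y,\beta)\subset M(B[\bar x,\alpha]),\qquad\alpha,\beta>0,\tag{1.1}$$
into the metric regularity estimate
$$d\big(x,M^{-1}(y)\big)\le\gamma\,d\big(y,M(x)\big)\quad\text{for all }(x,y)\text{ near }(\bar x,\bar y),\tag{1.2}$$
for any $\gamma>\alpha/\beta$. Density of $M(B[\bar x,\alpha])$ in the ball is enough [14, Theorem 7.12]. Moreover, $M^{-1}$ then has a continuous local selection, as in the Bartle–Graves theorem (see [5, 7, 10]).

Convexity has since been relaxed to paraconvexity by A. Jourani [15], to prox-regularity by X.Y. Zheng and K.F. Ng [23], and to $(\sigma,\delta)$-subsmoothness by X.Y. Zheng and Q.H. He [22]. S. Adly, F. Nacry and L. Thibault [1] extended the last two results to normally $\omega(\cdot)$-regular graphs. In these three works $\beta$ has to outweigh the defect of convexity. Following the account in [18], the condition of [23] for an $r$-prox-regular graph is $\beta>(4\alpha^2+\beta^2)/(2r)$, while [1] gives (1.2) with $\gamma\le\rho$ when
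$$\beta>\frac{3\alpha}{\rho}+\Big(1+\frac1\rho\Big)\omega\Big(\sqrt{4\alpha^2+(\beta-\alpha/\rho)^2}\Big).\tag{1.3}$$

In 2024, F. Nacry, V.A.T. Nguyen and J. Venel [18, Theorem 4.1] worked instead with
$$\beta>\frac{\alpha}{\rho}+\Big(1+\frac1\rho\Big)\omega\Big(\sqrt{\alpha^2+\beta^2}\Big),\qquad\rho\in\,]0,+\infty].\tag{1.4}$$
Assuming (1.1) at every $\bar x\in M^{-1}(\bar y)$, they obtained metric subregularity, that is, (1.2) for $y=\bar y$ only, with some $\gamma<\rho$ and on unspecified neighborhoods.

Our results are expressed through the number
$$\gamma_\omega(\alpha,\beta):=\inf\Big\{\gamma>0:\ \exists t\in\,]0,\beta],\ \gamma t>\alpha+\sqrt{1+\gamma^2}\;\omega\big(\sqrt{\alpha^2+t^2}\big)\Big\},\tag{1.5}$$
where $\inf\emptyset=+\infty$. Let $\omega$ be nondecreasing and upper semicontinuous, and let the graph be Clarke normally $\omega(\cdot)$-regular relative to $B\big((\bar x,\bar y),\sqrt{\alpha^2+\beta^2}\big)$. We prove the following.

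- The inclusion (1.1) at the single point $\bar x$ implies the full estimate (1.2) for every $\gamma>\gamma_\omega(\alpha,\beta)$, on a neighborhood whose size depends only on $\omega,\alpha,\beta,\gamma$ (Corollary 3.1).
- If $\omega\not\equiv0$ and $\omega(t)/t^2$ is nonincreasing, as in the prox-regular and $(\sigma,\delta)$-subsmooth cases, then for all $\alpha,\beta$ no smaller bound is valid, even for subregularity. For such $\omega$, metric regularity can fail whenever $\gamma_\omega(\alpha,\beta)=+\infty$ (Theorem 4.1).
- If $\limsup_{t\downarrow0}\omega(t)/t<1$, then under (1.1) and for every $\gamma>\gamma_\omega(\alpha,\beta)$ there is a *continuous* mapping $\Phi$ such that
$$y\in M\big(\Phi(x,v,y)\big)\quad\text{and}\quad\|\Phi(x,v,y)-x\|\le\gamma\|y-v\|\tag{1.6}$$
for $(x,v)\in\operatorname{gph}M$ near $(\bar x,\bar y)$ and $y$ near $\bar y$ (Theorem 5.1). The upper limit cannot be allowed to equal $1$ (Example 5.1).

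Condition (1.4) implies $\gamma_\omega(\alpha,\beta)<\rho$ (take $t=\beta$), so the first statement contains [18, Theorem 4.1]. The gain in the constant can be arbitrarily large. Indeed, for $\omega(t)=\sigma t$ with $\sigma<1$ and $\alpha/\beta\to0$, the bound of [18] tends to $\sigma/(1-\sigma)$, whereas ours tends to $\sigma/\sqrt{1-\sigma^2}$.

Condition (1.3) even implies $\gamma_\omega(2\alpha,\beta)<\rho$ (take $t=\beta-\alpha/\rho$). For an $r$-prox-regular graph, the conditions of [1, 23] force $\alpha<r/2$. The exact range turns out to be $\alpha<r$ and $\beta>r-\sqrt{r^2-\alpha^2}$.

Section 2 collects the tools. Section 3 contains the regularity estimates and a preservation result, and Sect. 4 deals with optimality. Continuous solutions are constructed in Sect. 5. Section 6 revisits the companion theorem of [18] on multimappings with regular values.

## 2 Notation and Preliminaries

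All spaces are real. Open and closed balls are written $B(z,r)$ and $B[z,r]$, and $\mathbb U$ is the open unit ball. We write $d_S=d(\cdot,S)$, and $\operatorname{co}S$ and $\overline{\operatorname{co}}\,S$ for the convex and closed convex hulls. The space $X\times Y$ carries the norm $(\|x\|^2+\|y\|^2)^{1/2}$, so that
$$\|x\|+\gamma\|y\|\le\sqrt{1+\gamma^2}\,\|(x,y)\|.\tag{2.1}$$
Throughout, $\omega:\mathbb R_+\to\mathbb R_+$ is nondecreasing and upper semicontinuous with $\omega(0)=0$.

Ekeland's principle [12] is used in the following form. If $F\ge0$ is continuous on a nonempty complete metric space and $\varepsilon>0$, then some point $q$ satisfies $F(q)\le F(q')+\varepsilon d(q,q')$ for all $q'$. We also need the Mazurkiewicz–Moore–Menger theorem: a connected, locally connected, completely metrizable space is path connected [13, Theorem 3-17].

### 2.1 Tangent and Normal Cones

Let $S$ be a nonempty closed subset of a Banach space $Z$. We recall some facts from [9, Sects. 2.1 and 2.4]. The Clarke derivative $d_S^\circ(z;\tau)$ is upper semicontinuous in $(z,\tau)$ and sublinear in $\tau$. For $z\in S$, the Clarke tangent cone
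$$T^C(S;z):=\{\tau:d_S^\circ(z;\tau)=0\}$$
is closed and convex. A vector $\tau$ belongs to it if and only if $d_S(z_n+h_n\tau)=o(h_n)$ whenever $S\ni z_n\to z$ and $h_n\downarrow0$. Its polar is the Clarke normal cone $N^C(S;z)$.

### 2.2 Normally $\omega(\cdot)$-regular Sets

**Definition 2.1** ([1]) The set $S$ is *$C$-normally $\omega(\cdot)$-regular* relative to an open set $V$ if
$$\langle z^\star,z'-z\rangle\le\|z^\star\|\,\omega(\|z'-z\|)\quad\text{for all }z,z'\in S\cap V,\ z^\star\in N^C(S;z).$$
We omit $V$ when $V=Z$. With Fréchet normals instead, one speaks of $F$-normal regularity.

The choices $\omega(t)=t^2/(2r)$ in a Hilbert space and $\omega(t)=\sigma t$ correspond to $r$-prox-regularity and $(\sigma,\delta)$-subsmoothness. By the Hahn–Banach theorem, the distance from a vector to a closed convex cone is the supremum of its pairings with polar elements of norm at most $1$. Hence Definition 2.1 is equivalent to
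$$d\big(z'-z,T^C(S;z)\big)\le\omega(\|z'-z\|)\quad\text{for all }z,z'\in S\cap V.\tag{2.2}$$

### 2.3 Metric Regularity

The infimum of the constants $\gamma$ for which (1.2) holds is denoted by $\operatorname{reg}[M](\bar x|\bar y)$. Fixing $y=\bar y$ in (1.2) defines $\operatorname{subreg}[M](\bar x|\bar y)\le\operatorname{reg}[M](\bar x|\bar y)$.

For $\alpha,\beta>0$, the function $\gamma\mapsto(\gamma\beta-\alpha)/\sqrt{1+\gamma^2}$ increases strictly on $\mathbb R_+$ from $-\alpha$ towards $\beta$. It takes a value $w\in[0,\beta[$ at
$$\gamma_0(\alpha,\beta,w):=\frac{\alpha\beta+w\sqrt{\alpha^2+\beta^2-w^2}}{\beta^2-w^2}.$$
Thus, for $\gamma>0$ and $w\ge0$,
$$\gamma\beta>\alpha+\sqrt{1+\gamma^2}\,w\iff w<\beta\ \text{ and }\ \gamma>\gamma_0(\alpha,\beta,w).\tag{2.3}$$

## 3 Metric Regularity for Multimappings with Normally $\omega(\cdot)$-regular Graph

In this section $X,Y$ are Banach spaces, and $G:=\operatorname{gph}M$ is closed and $C$-normally $\omega(\cdot)$-regular relative to an open set $V$. Given $\bar z=(\bar x,\bar y)$ and reals $\alpha,\beta,R>0$, we put
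$$P:=G\cap V\cap B[\bar z,R]\cap\big(B[\bar x,\alpha]\times Y\big)$$
and replace (1.1) by the relaxed condition
$$B(\bar y,\beta)\subset\overline{\operatorname{co}}\,\{y':(x',y')\in P\}.\tag{3.1}$$
When $\dim Y<\infty$, finitely many points of the graph may suffice to verify it. We begin with an estimate that is not confined to small neighborhoods.

**Theorem 3.1** *Assume (3.1). Let $a,b,s,\gamma>0$ satisfy $B[\bar z,s]\subset V$ and*
$$\gamma b>a+\sqrt{1+\gamma^2}\;\omega(R+s).\tag{3.2}$$
*Let $D$ be the set of triples $(x,v,y)\in G\times Y$ such that*
$$\alpha+\|x-\bar x\|\le a,\qquad b+\|y-\bar y\|\le\beta\tag{3.3}$$
*and $\|(x,y)-\bar z\|+\max(1,\gamma)\|y-v\|\le s$. Then, for each $(x,v,y)\in D$, there is $u\in M^{-1}(y)$ with $\|u-x\|\le\gamma\|y-v\|$.*

The proof is a descent along tangent directions, as in Aubin and Frankowska [3]. The directions are obtained by aiming beyond the target $y$, as Robinson does in [20].

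Set $k:=\sqrt{1+\gamma^2}$. For $p=(x,y)$ and $z=(u,v)$, define
$$e_p(z):=\|v-y\|,\qquad\varphi_p(z):=\|u-x\|+\gamma\|v-y\|.$$
These functions of $z$ are convex, with Lipschitz constants $1$ and $k$. Let $E$ be the closed set of pairs $(z,p)$ such that $z\in G$, $p$ satisfies (3.3), and
$$\|p-\bar z\|+\max(1,1/\gamma)\,\varphi_p(z)\le s.$$
If $(z,p)\in E$, then $z\in B[\bar z,s]\subset V$. If $(x,v,y)\in D$, then $((x,v),(x,y))\in E$.

**Lemma 3.1** *Under the assumptions of Theorem 3.1, there is $\mu\in\,]0,1[$ such that, for every $(z,p)\in E$ with $e:=e_p(z)>0$, some $\tau\in T^C(G;z)$ satisfies*
$$\varphi_p(z+\tau)<\varphi_p(z)-\mu e,\qquad e_p(z+\tau)<(1-\mu)e,\qquad\|\tau\|<e/\mu.\tag{3.4}$$

**Proof** Fix $w>\omega(R+s)$ with $\gamma b>a+kw$. Since $k>\gamma$, we have $w<b$. Write $z=(u,v)$, $p=(x,y)$ and $T:=T^C(G;z)$. By (2.2), $d(z'-z,T)\le\omega(R+s)$ for all $z'\in P$. As $T$ is convex, this extends to all $z'\in\operatorname{co}P$.

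By (3.3), the point $y':=y+b(y-v)/e$ lies in $B[\bar y,\beta]$. By (3.1), it is a limit of second components of points of $\operatorname{co}P$. Hence there are $x'\in B[\bar x,\alpha]$ and $\zeta=(\zeta_1,\zeta_2)$ with $\|\zeta\|<w$ and $(x',y')-z+\zeta\in T$. Put
$$\lambda:=\frac e{b+e},\qquad\tau:=\lambda\big((x',y')-z+\zeta\big)\in T.$$
Since $\lambda(y'-v)=y-v$,
$$z+\tau=\big((1-\lambda)u+\lambda x'+\lambda\zeta_1,\ y+\lambda\zeta_2\big).$$
Using $\|x'-x\|\le a$, $\|x'-u\|\le\alpha+s$, $\lambda\le e/b$ and (2.1), we get
$$\varphi_p(z+\tau)\le\|u-x\|+\lambda(a+kw)\le\varphi_p(z)-\Big(\gamma-\frac{a+kw}{b}\Big)e,$$
$$e_p(z+\tau)\le\frac wb\,e,\qquad\|\tau\|\le\Big(1+\frac{\alpha+s+w}{b}\Big)e.$$
The coefficients do not depend on $(z,p)$, so any sufficiently small $\mu$ works. □

**Proof of Theorem 3.1** Let $(x,v,y)\in D$ and $p:=(x,y)$. The closed set
$$A:=\{z\in G:\varphi_p(z)\le\gamma\|y-v\|\}$$
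contains $(x,v)$, and $A\times\{p\}\subset E$. Ekeland's principle provides $z\in A$ with $e_p(z)\le e_p(z')+\frac{\mu^2}2\|z'-z\|$ for all $z'\in A$.

Suppose that $e:=e_p(z)>0$. Take $\tau$ from Lemma 3.1 and points $z_h=z+h\tau+o(h)$ of $G$, with $h\downarrow0$. By convexity, $\varphi_p(z_h)\le\varphi_p(z)-h\mu e+o(h)$, so $z_h\in A$ for small $h$. Consequently,
$$h\mu e+o(h)\le e-e_p(z_h)\le\tfrac{\mu^2}{2}\|z_h-z\|\le\tfrac12h\mu e+o(h),$$
which is absurd. Thus $z=(u,y)$ for some $u$, and $z\in A$ is the required conclusion. □

**Remark 3.1** Suppose that $V=X\times Y$ and $\omega\le w$ for a constant $w<\beta$. Then $s$ is arbitrary, and (3.1) gives the global bound
$$d\big(x,M^{-1}(y)\big)\le\gamma_0\big(\alpha+\|x-\bar x\|,\ \beta-\|y-\bar y\|,\ w\big)\,d\big(y,M(x)\big)$$
for all $x\in X$ and $y\in B(\bar y,\beta-w)$. For $w=0$ this is Robinson's inequality. ■

**Theorem 3.2** *Let $\bar z\in G\cap V$. Assume (3.1) and $\beta>\omega(R)$, and let $\gamma>\gamma_0(\alpha,\beta,\omega(R))$. Every sufficiently small $s>0$ satisfies*
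$$B[\bar z,s]\subset V\quad\text{and}\quad\gamma(\beta-s)>\alpha+s+\sqrt{1+\gamma^2}\;\omega(R+s).$$
*For any such $s$ and $\delta:=\dfrac{\gamma s}{2(1+\gamma)^2}$, one has*
$$d\big(x,M^{-1}(y)\big)\le\gamma\,d\big(y,M(x)\big)\quad\text{for all }x\in B[\bar x,\delta],\ y\in B[\bar y,\delta].\tag{3.5}$$

**Proof** The first assertion follows from (2.3) and the upper semicontinuity of $\omega$. We apply Theorem 3.1 with $a:=\alpha+s$ and $b:=\beta-s$. Note that $s=2m\delta$, where $m:=(1+\gamma)^2/\gamma\ge2+\gamma$.

Let $x\in B[\bar x,\delta]$, $y\in B[\bar y,\delta]$ and $v\in M(x)$. Since $(\bar x,\bar y,y)\in D$, we have $d(x,M^{-1}(y))\le(1+\gamma)\delta$. This gives $d(x,M^{-1}(y))\le\gamma\|y-v\|$ if $\gamma\|y-v\|\ge(1+\gamma)\delta$. Otherwise,
$$\|(x,y)-\bar z\|+\max(1,\gamma)\|y-v\|\le\sqrt2\,\delta+m\delta\le s,$$
so $(x,v,y)\in D$ and the same inequality holds. Taking the infimum over $v$ gives (3.5). □

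**Corollary 3.1** *Let $\bar z\in G$ and $V\supset B\big(\bar z,\sqrt{\alpha^2+\beta^2}\big)$. Assume that $B(\bar y,\beta)\subset\operatorname{cl}M(B[\bar x,\alpha])$. Then, for every real $\gamma>\gamma_\omega(\alpha,\beta)$, the estimate (3.5) holds with some $\delta>0$ depending only on $\omega,\alpha,\beta,\gamma$.*

**Proof** By (1.5) and (2.3), there is $t\in\,]0,\beta]$ such that $R:=\sqrt{\alpha^2+t^2}$ satisfies $t>\omega(R)$ and $\gamma>\gamma_0(\alpha,t,\omega(R))$. The set $M(B[\bar x,\alpha])\cap B(\bar y,t)$ is dense in $B(\bar y,t)$, and $B[\bar x,\alpha]\times B(\bar y,t)\subset B(\bar z,R)\subset V$. Hence (3.1) holds with $t$ in place of $\beta$, and Theorem 3.2 applies. The inclusion $B[\bar z,s]\subset V$ is automatic for $s<t$. □

**Remark 3.2** In Asplund spaces, the bound $\operatorname{reg}[M](\bar x|\bar y)\le\gamma_0(\alpha,\beta,\omega(R))$ of Theorem 3.2 needs only $F$-normal regularity. Indeed, let $(x^\star,y^\star)$ be a Fréchet normal to $G$ at a point of $B[\bar z,s]\subset V$. Testing it against $P$ and using (3.1) gives
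$$\beta\|y^\star\|-\alpha\|x^\star\|\le\big(s+\omega(R+s)\big)\sqrt{\|x^\star\|^2+\|y^\star\|^2}.$$
If $\gamma>\gamma_0(\alpha,\beta,\omega(R))$ and $s$ is small, (2.3) forces $\|y^\star\|\le\gamma\|x^\star\|$. By [17, Theorem 4.5], this inequality for all Fréchet normals near $\bar z$ implies $\operatorname{reg}[M](\bar x|\bar y)\le\gamma$. ■

In [18, Proposition 4.1], the set $M^{-1}(\bar y)$ is shown to be $F$-normally $(1+\rho)\omega(\cdot)$-regular. We can now lower the factor and keep Clarke normals.

**Proposition 3.1** *Let $S:=M^{-1}(\bar y)\neq\emptyset$ with $S\times\{\bar y\}\subset V$. Assume that (3.1) holds at every $\bar x\in S$ with the same $\alpha,\beta,R$, and that $\beta>\omega(R)$. Then $S$ is $C$-normally $\sqrt{1+\gamma_0^2}\,\omega(\cdot)$-regular, where $\gamma_0:=\gamma_0(\alpha,\beta,\omega(R))$.*

**Proof** Fix $\bar x,x'\in S$ and $\gamma>\gamma_0$. Put $k:=\sqrt{1+\gamma^2}$ and $T:=T^C(G;(\bar x,\bar y))$. Choose $w>\omega(R)$ with $c:=(\alpha+kw)/(\gamma\beta)<1$.

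Let $\eta\in Y$ with $\|\eta\|=\beta$. As in Lemma 3.1, $d((x''-\bar x,\eta),T)<w$ for some $x''\in B[\bar x,\alpha]$. By (2.1), there is $(\xi_1,\eta_1)\in T$ with
$$\|\xi_1\|+\gamma\|\eta-\eta_1\|\le c\gamma\|\eta\|.$$
By homogeneity, this holds for every $\eta\in Y$. Apply it to the successive residuals, which decay geometrically, and sum. Since $T$ is a closed convex cone, each $\eta\in Y$ admits $\xi$ with $(\xi,\eta)\in T$ and $\|\xi\|\le\gamma\|\eta\|$.

Next, $(\xi,0)\in T$ implies $\xi\in T^C(S;\bar x)$. Indeed, if $S\ni x_n\to\bar x$ and $h_n\downarrow0$, then $G$ contains points $(x_n+h_n\xi,\bar y)+o(h_n)$, and (3.5) gives $d_S(x_n+h_n\xi)=o(h_n)$.

Now let $\zeta=(\zeta_1,\zeta_2)$ satisfy $(x'-\bar x,0)+\zeta\in T$. Add a vector $(\xi,-\zeta_2)\in T$ with $\|\xi\|\le\gamma\|\zeta_2\|$. This shows that $x'-\bar x+\zeta_1+\xi\in T^C(S;\bar x)$, so $d(x'-\bar x,T^C(S;\bar x))\le k\|\zeta\|$. By (2.2), the infimum of $\|\zeta\|$ is at most $\omega(\|x'-\bar x\|)$. It remains to let $\gamma\downarrow\gamma_0$. □

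## 4 Optimality of the Constant

In this section, $\omega\not\equiv0$ and $\omega(t)/t^2$ is nonincreasing on $]0,+\infty[$. Since $\omega$ is nondecreasing, it is then positive and continuous on $]0,+\infty[$. The extremal graphs will be planar.

**Lemma 4.1** *Let $\alpha,\ell>0$, $\theta\in[0,\pi/2[$, $n_0:=(-\sin\theta,\cos\theta)$ and $I:=\{\alpha\}\times[0,\ell]$. Assume that*
$$\langle n_0,(\alpha,\ell)\rangle>0\quad\text{and}\quad\langle n_0,q\rangle\le\omega(\|q\|)\ \text{ for all }q\in I.\tag{4.1}$$
*Then there is an increasing $C^1$ function $g:[0,\alpha[\,\to[0,\ell]$ with $g(0)=0$ and $g'(0)=\tan\theta$ such that*
$$G:=\{(x,y):0\le x<\alpha,\ -\ell\le y\le g(x)\}\cup\big([\alpha,2\alpha]\times[-\ell,\ell]\big)$$
*is closed and $C$-normally $\omega(\cdot)$-regular.*

**Proof** *Construction.* Define $r>0$ by
$$\frac1{2r}=\max_{q\in I}\frac{\langle n_0,q\rangle}{\|q\|^2},$$
and let $q_0$ be a maximizer. The open disc with center $c:=rn_0$ and radius $r$ misses $I$, and its boundary passes through $0$ and $q_0$. The point $(\alpha,0)$ of $I$ is lower than $c$. Hence either the line $x=\alpha$ is tangent to the circle at $q_0$, or $q_0=(\alpha,\ell)$ and $q_0$ is lower than $c$.

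In both cases, the counterclockwise arc from $0$ to $q_0$ lies in the lower right quarter of the circle. Let $\Gamma$ consist of this arc and the possibly degenerate segment $[q_0,(\alpha,\ell)]$. It is a $C^1$ curve along which both coordinates are nondecreasing. Let $g$ describe it over $[0,\alpha[$. For $z\in\Gamma$, let $n(z)\in\mathbb R_-\times\mathbb R_+$ be its unit normal. We claim that
$$\langle n(z),z'-z\rangle\le\omega(\|z'-z\|)\quad\text{for all }z\in\Gamma,\ z'\in G.\tag{4.2}$$

*The case $z'\in\Gamma$.* If $z$ is on the arc and $z'\ne z$, the equality $c=z+rn(z)$ gives
$$\frac{\langle n(z),z'-z\rangle}{\|z'-z\|^2}=\frac1{2r}\Big(1-\frac{\|z'-c\|^2-r^2}{\|z'-z\|^2}\Big).\tag{4.3}$$
If $z'$ is also on the arc, this ratio equals $1/(2r)\le\omega(\|q_0\|)/\|q_0\|^2$, and $\|z'-z\|\le\|q_0\|$. If $z'$ is on the segment, then $\|z'-c\|\ge r$ and $\|z'-z\|\le\|z'\|$. The ratio is then at most its value for $z=0$, which by (4.1) is at most $\omega(\|z'\|)/\|z'\|^2$. In both situations, (4.2) follows from the monotonicity of $\omega(t)/t^2$.

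If $z$ is not on the arc, then $n(z)=n(q_0)=(-1,0)$. The left side of (4.2) vanishes for $z'$ on the segment. For $z'$ on the arc, it equals
$$\langle n(q_0),z'-q_0\rangle\le\omega(\|z'-q_0\|)\le\omega(\|z'-z\|).$$

*The general case.* Write $z=(x,y)$ and $z'=(x',y')$. If $x'\ge x$ and $y'\le y$, the left side of (4.2) is nonpositive. If $y'>y$, replace $z'$ by the point $(x'',y')\in\Gamma$, for which $x\le x''\le x'$. If $x'<x$, replace $z'$ by $(x',g(x'))$, for which $y'\le g(x')\le y$. These replacements neither decrease the left side of (4.2) nor increase $\|z'-z\|$. The claim follows.

*Clarke normals.* The boundary of $G$ consists of $\Gamma$ and four segments in the boundary of the rectangle $[0,2\alpha]\times[-\ell,\ell]\supset G$. Near a boundary point $z$, the set $G$ is given by one or two $C^1$ inequalities with independent gradients. So $N^C(G;z)$ is generated by the outer normals of the pieces through $z$.

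The outer normal $m$ of any of the four segments through $z$ satisfies $\langle m,z'-z\rangle\le0$ for $z'\in G$. In view of (4.2), only the two ends of $\Gamma$ remain to be checked. There $m=(-1,0)$ or $m=(0,1)$, so $\langle m,n(z)\rangle\ge0$. A unit normal $\lambda n(z)+\lambda'm$ with $\lambda,\lambda'\ge0$ therefore has $\lambda\le1$, and (4.2) applies again. □

**Theorem 4.1** *Assume that $\omega\not\equiv0$ and that $\omega(t)/t^2$ is nonincreasing. Given $\alpha,\beta>0$, let $\mathcal M$ be the class of multimappings $M:\mathbb R\rightrightarrows\mathbb R$ with closed $C$-normally $\omega(\cdot)$-regular graph such that $0\in M(0)$ and $B(0,\beta)\subset M(B[x,\alpha])$ for all $x\in M^{-1}(0)$. Then*
$$\sup_{M\in\mathcal M}\operatorname{subreg}[M](0|0)=\sup_{M\in\mathcal M}\operatorname{reg}[M](0|0)=\gamma_\omega(\alpha,\beta).$$
*If $\gamma_\omega(\alpha,\beta)=+\infty$, some $M\in\mathcal M$ is not metrically regular at $0$ for $0$.*

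**Proof** Corollary 3.1 bounds both suprema by $\gamma_\omega(\alpha,\beta)$. This number is at least $(\alpha+\omega(\alpha))/\beta>\alpha/\beta$. Take any $\gamma\in\,]\alpha/\beta,\gamma_\omega(\alpha,\beta)[$ and define $\theta$ by $\tan\theta=1/\gamma$. By (1.5) and the strict monotonicity noted in Sect. 2.3,
$$\langle n_0,(\alpha,t)\rangle=\frac{\gamma t-\alpha}{\sqrt{1+\gamma^2}}<\omega\big(\sqrt{\alpha^2+t^2}\big)\quad\text{for all }t\in[0,\beta].$$
By continuity, (4.1) holds for some $\ell>\beta$. Let $M$ have the graph given by Lemma 4.1.

Take $\bar x>0$ so small that $\bar y:=g(\bar x)<\ell-\beta$. Every point of $M^{-1}(\bar y)=[\bar x,2\alpha]$ is within distance $\alpha$ of the point $\alpha$, and $M(\alpha)\supset B(\bar y,\beta)$. So translating the graph by $-(\bar x,\bar y)$ gives a member of $\mathcal M$. For $0\le x<\bar x$,
$$d\big(x,M^{-1}(\bar y)\big)=\bar x-x,\qquad d\big(\bar y,M(x)\big)=g(\bar x)-g(x).$$
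Hence $\operatorname{subreg}[M](\bar x|\bar y)\ge1/g'(\bar x)$, which tends to $\gamma$ as $\bar x\downarrow0$. This proves the equalities.

If $\gamma_\omega(\alpha,\beta)=+\infty$, then $t\le\omega(\sqrt{\alpha^2+t^2})$ on $[0,\beta]$ by (2.3). Lemma 4.1 applies with $\theta=0$ and $\ell=\beta$, and gives $M\in\mathcal M$. As $x\downarrow0$, we have $d(0,M^{-1}(g(x)))=x$ and $d(g(x),M(0))=g(x)=o(x)$. Thus (1.2) fails for every $\gamma$. □

## 5 Continuous Solutions

We now carry out the descent of Sect. 3 for all data simultaneously. This requires a continuous choice of directions and a continuous way of returning to the graph. Up to Proposition 5.1, $S$ is a nonempty closed subset of a Banach space $Z$.

**Lemma 5.1** *Let $A$ be a metric space, let $f:A\to S$ and $\eta:A\to\,]0,+\infty[$ be continuous, and let $W\supset f(A)$ be open. Let $\Omega:A\rightrightarrows Z$ have convex values and open fibers $\Omega^{-1}(\tau)$. Assume that $\Omega(q)$ meets $T^C(S;f(q))$ for each $q\in A$. Then there are a continuous selection $\tau(\cdot)$ of $\Omega$ and a continuous $h_0:A\to\,]0,1]$ such that*
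$$f(q)+h\tau(q)\in W\quad\text{and}\quad d_S\big(f(q)+h\tau(q)\big)\le h\eta(q)\quad\text{for }0\le h\le h_0(q).$$

**Proof** The sets $\{q:\tau\in\Omega(q),\ d_S^\circ(f(q);\tau)<\eta(q)\}$, indexed by $\tau\in Z$, form an open cover of $A$. Glue the corresponding vectors by a locally finite partition of unity. By convexity, this gives a continuous selection with $d_S^\circ(f(q);\tau(q))<\eta(q)$.

By upper semicontinuity, each point of $A$ has an open neighborhood $O$ and a number $h_O\in\,]0,1]$ such that
$$f(q)+h\tau(q)\in W,\qquad d_S^\circ\big(f(q)+h\tau(q);\tau(q)\big)<\eta(q)$$
for $q\in O$ and $h\in[0,h_O]$. Integrating the derivative of the Lipschitz function $h\mapsto d_S(f(q)+h\tau(q))$ gives the desired bound on $[0,h_O]$. Glue the numbers $h_O$ by a second partition of unity to define $h_0$. Then $h_0(q)\le h_O$ for some $O\ni q$. □

Fix $\sigma\in\,]0,1[$ and put $C:=1/(1-\sigma)$, so that $\sigma(C+1)<C$. Call an open convex set $K$ *admissible* if

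(a) $d(z'-z,T^C(S;z))\le\sigma\|z'-z\|$ for all $z,z'\in S\cap K$;

(b) $B(c,\rho)\subset K\subset B(c,\rho')$ for some $c\in S$ and reals $\rho,\rho'>0$ with $\sigma\rho'<\rho\le\rho'$.

For $n\in\{0,1,\dots,\infty\}$, consider the following property, where $\mathbb S^j$ is the $j$-dimensional sphere.

$(H_n)$ For every admissible $K$ and every integer $0\le j<n$, each continuous mapping $\mathbb S^j\to S\cap K$ is homotopic in $S\cap K$ to a constant.

**Lemma 5.2** *Assume $(H_n)$. Let $\mathcal N$ be a simplicial complex of dimension at most $n$, with a point $z_i\in S$ and a real $\varepsilon_i>0$ attached to each vertex $i$. For each simplex, with vertex set $J$, put*
$$\varepsilon_J:=\max_{i\in J}\varepsilon_i,\qquad K_J:=\operatorname{co}\{z_i:i\in J\}+C\varepsilon_J\mathbb U.$$
*Suppose that $\operatorname{diam}\{z_i:i\in J\}\le\varepsilon_J$ and that $K_J$ satisfies (a), for every $J$. Then there is a mapping $m:|\mathcal N|\to S$, continuous on each simplex $|J|$, with $m(|J|)\subset K_J$.*

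**Proof** For $i\in J$ we have $B(z_i,C\varepsilon_J)\subset K_J\subset B(z_i,(C+1)\varepsilon_J)$, so $K_J$ is admissible. Also $K_{J'}\subset K_J$ when $J'\subset J$. Put $m(i):=z_i$ and proceed by induction on the skeleta. The boundary of $|J|$ is already mapped into $S\cap K_J$, and $(H_n)$ extends this mapping over $|J|$ with values in $S\cap K_J$. □

**Lemma 5.3** *Property $(H_\infty)$ holds.*

**Proof** Property $(H_0)$ is vacuous. Assume $(H_n)$ with $n$ finite, and let $K$ be admissible. Let $\mathcal S$ be the complete space of continuous mappings $\mathbb S^n\to S$, with the uniform distance. Let $\mathcal K$ be its open subset of mappings with values in $K$. To obtain $(H_{n+1})$, it suffices to show that $\mathcal K$ is path connected.

*Step 1. Let $f\ne g$ in $\mathcal K$ and $\sigma'>\sigma$. For all small $h>0$, there is $f_h\in\mathcal S$ with*
$$\|f_h-(1-h)f-hg\|\le h\sigma'\|g-f\|.\tag{5.1}$$

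Let $\eta>0$. By (a), Lemma 5.1 applies on $\mathbb S^n$ to
$$\Omega(q):=B\big(g(q)-f(q),\ \sigma\|g-f\|+\eta\big).$$
By compactness, $\psi:=f+h\tau$ satisfies $d_S\circ\psi\le h\eta$ for all small $h$.

Triangulate $\mathbb S^n$ so that $\psi$ oscillates by at most $h\eta$ on each simplex. For each vertex $i$, choose $z_i\in S$ with $\|z_i-\psi(i)\|\le2h\eta$, and put $\varepsilon_i:=5h\eta$. The sets $K_J$ lie within distance $O(h)$ of the compact set $f(\mathbb S^n)\subset K$, uniformly in the triangulation. For small $h$ they are contained in $K$, so they satisfy (a).

Lemma 5.2 gives $f_h\in\mathcal S$ with $\|f_h-\psi\|\le(5C+8)h\eta$. The left side of (5.1) is then at most $h\big(\sigma\|g-f\|+(5C+9)\eta\big)$, and a small $\eta$ yields (5.1).

*Step 2. Let $g\in\mathcal K$. Let $\nu$ be the Minkowski functional of an open convex set $K_0$ with $\rho\mathbb U\subset K_0\subset\rho'\mathbb U$ and $\sigma\rho'<\rho\le\rho'$. Put $F(f):=\max_q\nu(f(q)-g(q))$. If $\lambda>0$ and $\mathcal A:=\{f\in\mathcal S:F(f)\le\lambda\}$ is contained in $\mathcal K$, then $\mathcal A$ is connected.*

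On the continuous mappings $\mathbb S^n\to Z$, the function $F$ is convex and $1/\rho$-Lipschitz, with $F(g)=0$ and $F(f)\ge\|f-g\|/\rho'$. Choose $\sigma'\in\,]\sigma,\rho/\rho'[$ and put $2\kappa:=1/\rho'-\sigma'/\rho>0$. For $f\in\mathcal A\setminus\{g\}$, (5.1) gives $\|f_h-f\|\le2h\|g-f\|$ and
$$F(f_h)\le(1-h)F(f)+\frac{h\sigma'}\rho\|g-f\|\le F(f)-2\kappa h\|g-f\|.$$
Hence $f_h\in\mathcal A\setminus\{f\}$, $f_h\to f$, and
$$F(f_h)\le F(f)-\kappa\|f_h-f\|.\tag{5.2}$$

If $\mathcal A$ were disconnected, it would have a nonempty relatively open and closed subset $\mathcal B$ not containing $g$. Apply Ekeland's principle to $F$ on the complete space $\mathcal B$ with $\varepsilon=\kappa/2$. The resulting point $f$ contradicts (5.2), because $f_h\in\mathcal B$ for small $h$.

*Step 3.* With $K_0=\mathbb U$, Step 2 shows that all small closed balls of $\mathcal S$ about a point of $\mathcal K$ are connected. Small open balls are increasing unions of these, so $\mathcal K$ is locally connected. With $g\equiv c$ and $K_0=K-c$, it shows that $\mathcal K=\bigcup_{0<\lambda<1}\{F\le\lambda\}$ is connected. Finally, $\mathcal K$ is completely metrizable, being open in $\mathcal S$. The Mazurkiewicz–Moore–Menger theorem concludes the proof. □

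The next result gives a retraction of the kind that defines the $\mathcal L$-retracts of [6]. Such retractions are known for prox-regular sets and for Michael's paraconvex sets (see [16, 19]). Once Lemma 5.3 is available, the construction follows Dugundji [11].

**Proposition 5.1** *Let $S$ be $C$-normally $\omega(\cdot)$-regular relative to an open set $V$, with $\limsup_{t\downarrow0}\omega(t)/t<\sigma<1$. Put $L:=2+4/(1-\sigma)$. Then there are an open set $W\supset S\cap V$ and a continuous mapping $\pi:W\to S$ with $\|\pi(z)-z\|\le L\,d_S(z)$ for all $z\in W$.*

**Proof** Choose $t_0>0$ with $\omega(t)\le\sigma t$ on $[0,2t_0]$, and put
$$W:=\{z:L\,d_S(z)<\min(t_0,d(z,Z\setminus V))\}.$$
For $z\in W\setminus S$, the ball $B(z,Ld_S(z))$ satisfies (a) by (2.2).

Take a locally finite partition of unity $(\lambda_i)$ on $W\setminus S$ such that $\lambda_i$ vanishes outside a ball $B(p_i,d_i/4)$, where $d_i:=d_S(p_i)>0$. Choose $z_i\in S\cap B(p_i,5d_i/4)$ and put $\varepsilon_i:=3d_i$. If $\lambda_i(z)>0$, then $d_S(z)>3d_i/4$, so
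$$\|z-z_i\|<\varepsilon_i/2<2d_S(z).$$

Let $\mathcal N$ be the nerve of the sets $\{\lambda_i>0\}$. If $\lambda_i(z)>0$ for all $i\in J$, the last inequalities give $\operatorname{diam}\{z_i:i\in J\}\le\varepsilon_J$ and $K_J\subset B(z,Ld_S(z))$. Lemmas 5.2 and 5.3 therefore provide a mapping $m$. On $W\setminus S$, put $\pi(z):=m\big((\lambda_i(z))_i\big)$. This mapping satisfies the required estimate, and it is continuous because only finitely many simplices are involved locally. By the estimate, it extends continuously by the identity on $W\cap S$. □

The remaining step is an iteration of Caristi type [8]. Continuous solutions of Lipschitzian equations are studied in [2].

**Theorem 5.1** *In addition to the assumptions of Theorem 3.1, suppose that $\limsup_{t\downarrow0}\omega(t)/t<1$. Then there is a continuous mapping $\Phi:D\to X$ satisfying (1.6) on $D$.*

*In particular, for such $\omega$ and under the assumptions of Theorem 3.2 or Corollary 3.1, a continuous $\Phi$ satisfying (1.6) exists near $(\bar x,\bar y,\bar y)$ in $G\times Y$, and $M^{-1}$ has a continuous selection $\chi$ on $B[\bar y,\delta]$ with $\|\chi(y)-\bar x\|\le\gamma\|y-\bar y\|$.*

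**Proof** Let $E,k,\mu$ be as in Sect. 3, and let $W,\pi,L$ be given by Proposition 5.1 for $S=G$. Write $e=e_p(z)$. On $A:=\{(z,p)\in E:e>0\}$, let $\Omega(z,p)$ be the set of all $\tau\in X\times Y$ satisfying (3.4). This multimapping has convex values and open fibers, and $\Omega(z,p)$ meets $T^C(G;z)$ by Lemma 3.1.

Apply Lemma 5.1 with $f(z,p):=z$ and $\eta(z,p):=\mu e/(2kL)$. With $\tau=\tau(z,p)$ and $h=h_0(z,p)$, define
$$\Psi_p(z):=\pi(z+h\tau)\in G.$$
Then $\|\Psi_p(z)-z-h\tau\|\le h\mu e/(2k)$. By (3.4) and convexity,
$$\varphi_p(\Psi_p(z))\le\varphi_p(z),\qquad e_p(\Psi_p(z))\le e-\tfrac12h\mu e<e,\qquad\|\Psi_p(z)-z\|\le2he/\mu.\tag{5.3}$$

Put $\Psi_p(z):=z$ when $e=0$. For all $(z,p)\in E$, we then have $(\Psi_p(z),p)\in E$ and
$$\|\Psi_p(z)-z\|\le4\mu^{-2}\big(e_p(z)-e_p(\Psi_p(z))\big).\tag{5.4}$$
This inequality also gives the continuity of $(z,p)\mapsto\Psi_p(z)$ at points where $e=0$, and hence on all of $E$.

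By (5.4), the iterates $\Psi_p^n(z)$ form a Cauchy sequence. Its limit $\Lambda(z,p)$ is a fixed point of $\Psi_p$, since $E$ is closed and $\Psi_p$ is continuous. By (5.3) and (5.4),
$$e_p(\Lambda(z,p))=0,\qquad\varphi_p(\Lambda(z,p))\le\varphi_p(z),\tag{5.5}$$
$$\|\Lambda(z,p)-\Psi_p^n(z)\|\le4\mu^{-2}e_p(\Psi_p^n(z)).\tag{5.6}$$

Fix a point of $E$ and $\varepsilon>0$. For some $n$, the right side of (5.6) is less than $\varepsilon$ at that point, and hence on a neighborhood of it. There, $\Lambda$ is within $\varepsilon$ of a continuous mapping. So $\Lambda$ is continuous on $E$.

Let $\Phi(x,v,y)$ be the first component of $\Lambda((x,v),(x,y))$. Then (5.5) is exactly (1.6). In the proof of Theorem 3.2, $D$ is a neighborhood of $(\bar x,\bar y,\bar y)$ in $G\times Y$ and contains $\{(\bar x,\bar y)\}\times B[\bar y,\delta]$. It remains to put $\chi:=\Phi(\bar x,\bar y,\cdot)$. □

**Remark 5.1** Suppose that the closed graph $G$ is subsmooth at $\bar z$ in the sense of [4]. This means that, for every $\sigma>0$, (2.2) holds with $\omega(t)=\sigma t$ on some neighborhood of $\bar z$. Then a continuous $\Phi$ satisfying (1.6) exists near $(\bar x,\bar y,\bar y)$ for every real $\gamma>\operatorname{reg}[M](\bar x|\bar y)$. Indeed, for $\gamma'$ strictly between these two numbers, (1.1) holds with $\alpha=\gamma'\beta$ and all small $\beta$. Moreover, $\gamma_0\big(\alpha,\beta,\sigma\sqrt{\alpha^2+\beta^2}\big)$ does not depend on $\beta$ and tends to $\gamma'$ as $\sigma\downarrow0$. ■

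**Example 5.1** Let $\omega(t):=\min(t,\beta/2)$ and $R:=\sqrt{\alpha^2+\beta^2}$. Then $\beta>\omega(R)$ and $\omega(t)/t\to1$ as $t\downarrow0$. Take $X=Y=\mathbb C$, viewed as $\mathbb R^2$, and
$$G:=\{(x,y):x^2=\varepsilon^2y^3\},\qquad0<5\varepsilon R^{3/2}\le\min(\alpha,\beta/2).$$
We have $M^{-1}(0)=\{0\}$, and (1.1) holds at the origin.

For $z=(x,y)\in G$, put $l:=3x/(2y)$, with $l:=0$ at the origin, so that $|l|=\frac32\varepsilon|y|^{1/2}$. Then $(l\eta,\eta)\in T^C(G;z)$ for all $\eta\in\mathbb C$. Away from the origin, this is the tangent plane of a smooth surface. At the origin, it holds because a continuous branch of $\varepsilon y^{3/2}$ varies along $[y,y+h\eta]$ by at most $\frac32\varepsilon(|y|+h|\eta|)^{1/2}h|\eta|$.

Thus, for $z=(x,y)$ and $z'=(x',y')$ in $G\cap B(0,R)$,
$$d\big(z'-z,T^C(G;z)\big)\le|x'-x-l(y'-y)|\le5\varepsilon R^{3/2}\le\beta/2.$$
This distance is also at most $\|z'-z\|$, so (2.2) holds and Corollary 3.1 applies. Yet $M^{-1}$ has no continuous selection near $0$: on a circle about $0$, the function $y^3$ has odd winding number, hence no continuous square root. ■

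## 6 Multimappings with Normally $\omega(\cdot)$-regular Values

Theorem 5.1 of [18] deduces metric subregularity from the regularity of the values. In the Clarke case, its assumptions in fact give (1.2) with $\gamma=0$.

**Proposition 6.1** *Let $X$ be a normed space and $Y$ a Banach space. Let $M:X\rightrightarrows Y$ have closed $C$-normally $\omega(\cdot)$-regular values, and let $\bar y\in M(\bar x)$. Assume (1.1) and that, for some $\kappa,\eta>0$, one has $\beta>\kappa\alpha+\omega(\beta+\kappa\alpha)$ and*
$$d\big(y',M(x)\big)\le\kappa\|x'-x\|\quad\text{for all }x'\in B[\bar x,\alpha],\ y'\in M(x'),\ x\in B[\bar x,\eta].$$
*Then $(\bar x,\bar y)$ is an interior point of $\operatorname{gph}M$.*

**Proof** Choose $\varepsilon\in\,]0,\eta]$ so small that
$$w:=\kappa(\alpha+\varepsilon)+\varepsilon+\omega\big(\beta+\kappa\alpha+(2\kappa+1)\varepsilon\big)<b:=\beta-2\varepsilon.$$
Let $x\in B[\bar x,\varepsilon]$ and $y\in B[\bar y,\varepsilon]$. The set $A:=M(x)\cap B[y,(2+\kappa)\varepsilon]$ is closed and nonempty.

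Let $v\in A$ with $e:=\|v-y\|>0$. The point $y':=y+b(y-v)/e$ lies in $B(\bar y,\beta)$. Hence some $v'\in M(x)$ satisfies $\|v'-y'\|<\kappa(\alpha+\varepsilon)+\varepsilon$, and then $\|v'-v\|\le\beta+\kappa\alpha+(2\kappa+1)\varepsilon$. By (2.2), $d(y'-v,T^C(M(x);v))<w$. Scaling by $e/(b+e)$ gives $\tau\in T^C(M(x);v)$ with $\|v+\tau-y\|\le(w/b)e$ and $\|\tau\|\le2e$.

For small $h>0$, the set $A$ therefore contains points $v+h\tau+o(h)$ whose distance to $y$ is at most $e-h(1-w/b)e+o(h)$. So $v$ cannot be the point given by Ekeland's principle for $\|\cdot-y\|$ on $A$ with constant $(1-w/b)/4$. That point must be $y$, whence $y\in M(x)$. □
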